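# Residual Volume Thresholding: The Exact Support Recovery Threshold with Unknown Sparsity and Unknown Noise Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $k$ active blocks out of $p_b$ from $L$ noisy measurement vectors of length $n$. Generalized residual ratio thresholding (GRRT) does this without knowing $k$ or the noise variance. Its guarantee assumes white noise and a per-block signal to noise ratio (SNR) of at least $4nL$. This article allows an arbitrary unknown noise covariance across the measurement vectors and proposes residual volume thresholding (RVT). For blocks of size $b$, RVT recovers the support in polynomial time once the whitened per-block SNR is of order $\log p_b+\sqrt{d\log p_b}$, where $d=bLn/(n-L)$. This finite sample guarantee holds under a constant restricted isometry bound and a sample size condition. In white noise it holds with $d=bL$ for every $L$. For asymptotically isometric designs we determine the minimax threshold, including its constant, and show that RVT attains it. Not knowing the covariance multiplies the threshold by exactly $\sqrt{n/(n-L)}$ to first order. For $L>n$, no SNR suffices.

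**Index Terms:** Compressive sensing, support recovery, multiple measurement vectors, group sparsity, Wilks' statistic, minimax threshold.

## I. Introduction

A sparse recovery algorithm must decide when its residual contains only noise. With one measurement vector, this decision involves one unknown variance. With several vectors, such as successive snapshots or related regression tasks, it involves an unknown covariance matrix. Whitening by this matrix can raise the SNR without limit, but the matrix must be learned from residuals that may still contain signal. This article determines what that costs.

### A. Notations used

$\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\preceq$ is the positive semidefinite order. $\mathbb B(\cdot,\cdot)$ is the Beta law and $\chi^2_q(\omega)$ is the chi squared law with noncentrality $\omega$. $\mathcal W_q(\nu)$ is the $q\times q$ Wishart law with $\nu$ degrees of freedom and identity scale.

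For a set $T$ of blocks, $X_T$ contains the corresponding columns of $X$, $P_T$ projects onto their span, and $R_T=(I-P_T)Y$. We write $T\cup j$ for $T\cup\{j\}$, and similarly $T\setminus j$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend at most on the bound $\bar\delta$ of Section II.

### B. Problem statement

We observe
$$Y=XB+W\in\mathbb R^{n\times L},$$
where $X\in\mathbb R^{n\times p}$ is known and deterministic. The matrix $B$ consists of $p_b=p/b$ blocks $B_j\in\mathbb R^{b\times L}$. The goal is to recover $S=\{j:B_j\ne0\}$, whose size $k$ is unknown and satisfies $1\le k\le p_b/2$. The model includes the single and multiple measurement vector scenarios (SMV, MMV) and their block versions (BSMV, BMMV).

The rows of $W$ are independent $\mathcal N(0,\Sigma)$ vectors. Signal strength is measured by the smallest whitened block SNR,
$$\beta^2=\min_{j\in S}\|B_j\Sigma^{-1/2}\|_F^2 .$$

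TABLE I defines two noise models. Model W is that of [1], and Model C is our main subject. For an error level $0<\alpha\le1/2$, put
$$\ell=\log(p_b/\alpha),\qquad \tau=\ell+\sqrt{d\ell},\qquad m=n-L .$$

| | Model W (white) | Model C (correlated) |
|---|---|---|
| Unknown covariance | $\sigma^2I$, any $L$ | any $\Sigma\succ0$, $L<n$ |
| Residual volume $V(T)$ | $\operatorname{tr}(R_T^TR_T)$ | $\det(R_T^TR_T)$ |
| Sample size $N$ | $nL$ | $n$ |
| Effective dimension $d$ | $bL$ | $bLn/(n-L)$ |
| Load $\eta$ | $k(d+\ell)/N$ | $k(b+\ell)\tau/(\ell n)$ |

TABLE I: The two noise models. In both, $k\tau\le2\eta N$.

### C. Prior art

Kallummil and Kalyani [1] extended residual ratio thresholding [2] to block and MMV problems. Their Theorem 2 asserts that GRRT operates orthogonal matching pursuit (OMP), simultaneous OMP and block OMP with success probability $1-\alpha-1/(nL)$. It assumes Model W, the isometry condition $\delta_{k+1}<1/\sqrt{k+1}$, and an SNR condition that forces $\beta^2\ge4nL$. It does not cover BMMV. Other selection rules for white noise appear in [3], [4].

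Group LASSO and its square root versions recover the support in white noise under coherence conditions, when $\beta^2$ is of order $bL+\log p_b$ [5], [6]. For orthogonal designs and known noise, the sharp scalar threshold is given in [7], and the group rate $\log p_b+\sqrt{bL\log p_b}$ in [8]. Adaptive rate optimal SMV recovery with random designs is treated in [9].

For unknown $\Sigma$, the closest work is that of Bai, Choi, Fujikoshi and Hu [10]. They take $L$ proportional to $n$, require $p+L<n$, and prove consistency when $\beta^2$ is of order $L$. Other consistency results appear in [11], [12]. We know of no earlier determination of the minimax threshold in Model C with $L$ comparable to $n$.

Several ingredients of our approach are known.

- The determinant ratio is Wilks' statistic [13]. Working with the column space of the residual is the idea behind rank aware pursuit [14].
- Stopping when no addition is significant is classical. A white noise version is in [3].
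- Swap search is studied in [15]. Comparing average forward gains with average backward losses follows [16].
- The factor $n/(n-L)$ appears in the variance of a single Hotelling statistic [10], [17].
- Our converse uses the Hunt–Stein reduction by triangular matrices, as in [18].

### D. Contributions of this article

1. We improve Theorem 2 of [1] by admitting arbitrary $\Sigma$ and replacing $\beta^2\ge4nL$ by $\beta^2\ge C\tau$. The result covers all four scenarios and has error probability at most $\alpha$. The condition $\delta_{2k}\le0.4$ suffices for polynomial time (Theorem 2).
2. When $\delta_{2k}$ and $\eta$ tend to zero, RVT succeeds above an explicit threshold (Theorem 3).
3. Below that threshold, the worst case success probability of every estimator tends to zero, for every such design and even if $k$ is known (Theorem 4).

These guarantees concern a new rule, not GRRT itself. They require a small load $\eta$, a hypothesis that [1] does not make (see Remark 2).

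### E. Outline of this article

Section II describes the algorithms and design conditions. Section III develops RVT. Section IV gives the exact threshold, and Section V discusses hyper-parameters. The longer proofs are in the appendices.

## II. Algorithms and associated conditions

### A. Support sequences and swap search

An *algorithm* is any rule that computes sets $T_0=\emptyset,T_1,T_2,\dots$ from the data, with $|T_t|=t$. The sets need not be nested. This includes the OMP family, subspace pursuit and the aggregated LASSO path of [1]. Our strongest results use the following algorithm.

| Computing $T_t$ from $T_{t-1}$ |
|---|
| **Step 1:** Set $T=T_{t-1}\cup j$, where $j\notin T_{t-1}$ minimizes $V(T_{t-1}\cup j)$. |
| **Step 2:** While some $i\in T$ and $j\notin T$ satisfy $V((T\cup j)\setminus i)\le e^{-1/N}V(T)$, replace $i$ by $j$. |
| **Output:** $T_t=T$. |

TABLE II: Swap search.

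### B. Restricted isometry conditions

The block restricted isometry constant $\delta_s$ is the maximum of $\|X_T^TX_T-I\|$ over $|T|\le s$. Throughout,
$$\delta=\delta_{2k}\le\bar\delta<1,\qquad \kappa=\frac{1+\delta}{1-\delta}.$$
The following variant of an inequality in [19] relates this to the hypothesis of [1].

**Lemma 1.** $\delta_{2k}\le\frac{3k-1}{k+1}\delta_{k+1}\le\sqrt{k+1}\,\delta_{k+1}$.

*Proof.* Let $v=\sum_{j=1}^{2k}v_j$ be a unit vector split into blocks, and let $E=X^TX-I$. Put $x=\sum_jv_j^TEv_j$ and $y=(2k-1)^{-1}\sum_{i\ne j}v_i^TEv_j$.

Keeping $k+1$ random blocks and averaging gives $|x+ky|\le\delta_{k+1}$. Multiplying the kept blocks by the $(k+1)$th roots of unity, in random order, gives $|x-y|\le\delta_{k+1}$. The first claim follows from
$$v^TEv=\tfrac{2k}{k+1}(x+ky)-\tfrac{k-1}{k+1}(x-y).$$
The second is $(z-2)^2(z+1)\ge0$ with $z=\sqrt{k+1}$. ∎

Thus the condition of [1] implies $\delta<1$ for all $k$, and $\delta\le0.4$ for $k\ge56$.

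## III. Residual volume thresholding

### A. Behaviour of residual ratios

For $j\notin T$, define $RR(T,j)=V(T\cup j)/V(T)$. In each model these ratios, and swap search, are unchanged when $Y$ is replaced by $Y\Sigma^{-1/2}$. We therefore analyse them with $\Sigma=I$, and write $M=XB$.

Suppose $T\supseteq S$ is a fixed set of size $t$ and $X_{T\cup j}$ has full column rank. Then $RR(T,j)$ has the law $\Lambda_t$ given by [13, Sec. 10.5]
$$\text{W: }\ \mathbb B\Big(\frac{(n-(t+1)b)L}{2},\frac{bL}2\Big),\qquad \text{C: }\ \prod_{i=1}^L\mathbb B\Big(\frac{n-(t+1)b-i+1}{2},\frac b2\Big),$$
with independent factors. Let $\Gamma(t)$ be the lower $\alpha/(2p_b)$ quantile of $\Lambda_t$.

These laws need not hold when $T$ is chosen from the data. For this reason we do not use Theorem 1 of [1], whose proof applies them after conditioning on the selected support. We prove bounds that are uniform in $T$.

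Define the *centred gain* of any block $j$, inside or outside $T$, by
$$g_j(T)=\begin{cases}V(T\setminus j)-V(T\cup j)-d&\text{(W)},\\[1mm] n\log\dfrac{V(T\setminus j)}{V(T\cup j)}-nb\log\dfrac nm&\text{(C)}.\end{cases}$$
Define $\lambda_0$ by $\mathbb P(g_j(S)>\lambda_0)=\alpha/(4p_b)$ for $j\notin S$.

Given $T$, write
$$D=S\setminus T,\qquad F=T\setminus S,\qquad u=|D|+|F|,\qquad \Omega=M^T(I-P_T)M.$$
The *remaining signal* is
$$a=a(T)=\begin{cases}\operatorname{tr}\Omega&\text{(W)},\\ n\operatorname{tr}[\Omega(nI+\Omega)^{-1}]&\text{(C)}.\end{cases}$$
It does not increase when $T$ grows. In Model C each eigenvalue of $\Omega$ contributes at most $n$, because a strong missed signal also inflates the apparent noise covariance.

**Theorem 1.** *Suppose $\eta\le c$, and put $e(T)=C(u\tau+\sqrt{u\tau a}+\eta a)$. Then $\lambda_0\le C\tau$. With probability at least $1-\alpha/2$, the following hold for all $T\ne S$ with $|F|\le k$.*

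1. *$\displaystyle\sum_{j\in D}g_j(T)\ge a/\kappa-e(T)$ and $\displaystyle\sum_{j\in F}g_j(T)\le(\sqrt\kappa-1)^2a+e(T)$.*
2. *If $a\le u\tau/\sqrt\eta$, then for $\mathcal I=D$ and for $\mathcal I=F$,*
$$\Big|\sum_{j\in\mathcal I}\big(g_j(T)-g_j(S)\big)\Big|\le C(\delta+\sqrt\eta)(a+u\tau).$$
3. *If $|T|\le k$, $j\notin T$ and $g_j(T)\ge\lambda_0+C\sqrt\eta(\tau+a/k)$, then $RR(T,j)\le\Gamma(|T|)$.*

*Proof.* See Appendix B. ∎

Statement 1 says that, on average, missed blocks gain more than false ones. Statement 2 reduces the weak signal case to the $p_b$ statistics $g_j(S)$ at the fixed set $S$. This reduction yields the exact constant in Section IV.

### B. RVT and exact support recovery guarantees

RVT stops at the first set that no single block improves significantly:
$$\hat S=T_{\hat t},\qquad \hat t=\min\Big\{t:\ \min_{j\notin T_t}RR(T_t,j)>\Gamma(t)\Big\}.\tag{1}$$

**Theorem 2.** *In either model, suppose that $\delta\le\bar\delta<1$, $\eta\le c$ and*
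$$\beta^2\ge C\Big(\log(p_b/\alpha)+\sqrt{d\log(p_b/\alpha)}\Big).$$

1. *With probability at least $1-\alpha$, $S$ passes the test in (1) and no other set of size at most $k$ does. Hence, for every algorithm,*
$$\mathbb P(\hat S=S)\ge\mathbb P(T_k=S)-\alpha.$$
2. *If $\delta\le0.4$, then with probability at least $1-\alpha$, RVT with swap search returns $S$ after $O\big(N^2\log(N+\|XB\Sigma^{-1/2}\|_F)\big)$ swaps.*

*Proof.* See Appendix C. ∎

Finding a swap takes at most $kp_b$ evaluations of $V$, so the procedure runs in polynomial time. No bound is imposed on the condition number of $\Sigma$ or on the dynamic range of $B$.

*Remark 1.* By Lemma 1, statement 1 applies under the isometry condition of [1]. Its constants then depend on the gap $1-\sqrt{k+1}\delta_{k+1}$, which also enters the bound of [1]. Statement 2 applies under that condition when $k\ge56$. For smaller $k$, one can enumerate the sets of each size until one passes the test. This is polynomial, though impractical.

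*Remark 2.* In Model W the load condition reads $n\gtrsim k(b+\ell/L)$. Under it, with $c$ small, the SNR hypothesis of [1] implies ours. In Model C with $b=1$ and $L\le n/2$, it reads $n\gtrsim k(\ell+\sqrt{L\ell})$. We do not claim that these conditions are necessary.

## IV. The exact threshold

### A. Achievability and converse

For $y>0$ and $s\ge0$, define
$$I_0(y)=\tfrac12\big[y-d\log(1+y/d)\big],\qquad I_1(y,s)=\tfrac12\big[(y+d)s^2-d(s-\log(1+s))\big],$$
$$f(y,s)=(1+s)\big(y+(y+d)s\big).$$
The function $I_0$ increases in $y$, and $I_1$ increases in $s$. The threshold $\beta_*^2$ is defined by
$$I_0(\lambda)=\log p_b,\qquad I_1(\lambda,s_*)=\log k,\qquad \beta_*^2=f(\lambda,s_*).\tag{2}$$

Consider any sequence of problems, in either model, with
$$p_b\to\infty,\quad \delta\to0,\quad\eta\to0,\quad\alpha\to0,\quad\log(1/\alpha)=o(\log p_b).\tag{3}$$
Fix $0<\epsilon<1$.

**Theorem 3.** *Under (3), RVT with swap search satisfies $\mathbb P(\hat S=S)\to1$, uniformly over all $(B,\Sigma)$ in the model with $|S|=k$ and $\beta^2\ge(1+\epsilon)\beta_*^2$. The bound on the number of swaps in Theorem 2 holds with probability tending to one.*

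*Proof.* See Appendix D. ∎

**Theorem 4.** *Let $\tilde S$ be any estimator. It may use $k$, and in Model W also $\sigma^2$.*

1. *Under (3), $\inf\mathbb P(\tilde S=S)\to0$. The infimum is over all $(B,\Sigma)$ in the model with $|S|=k$ and $\beta^2\ge(1-\epsilon)\beta_*^2$.*
2. *If $L>n$, then for every $X$ and every $\beta_0$, the infimum over all $\Sigma\succ0$ and all $B$ with $|S|=k$ and $\beta\ge\beta_0$ is at most $\binom{p_b}{k}^{-1}$.*

*Proof.* See Appendix E. ∎

### B. The cost of an unknown covariance

Expanding (2) gives
$$\beta_*^2\sim\begin{cases}\big(\sqrt{2\log p_b}+\sqrt{2\log k}\big)^2&\text{if } d/\log p_b\to0,\\[1mm] 2\sqrt d\,\big(\sqrt{\log p_b}+\sqrt{\log k}\big)&\text{if } d/\log p_b\to\infty.\end{cases}\tag{4}$$

A user who knows $\Sigma$ can whiten the data and work in Model W, whose load is no larger. If $L=o(n)$, the two values of $d$ are asymptotically equal, and so are the thresholds. If $L/n$ is bounded away from zero, the second line of (4) applies to both models. Hence, whenever (3) holds in Model C,
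$$\frac{\text{threshold with }k,\Sigma\text{ unknown}}{\text{threshold with }k,\Sigma\text{ known}}\sim\sqrt{\frac n{n-L}} .$$

**Example 1.** Take $b=1$, $L=n/2$ and $k^2\log p=o(n)$, with $p\gg n$. A normalized Gaussian design has $\delta\to0$ in probability. The guarantee of [1] needs white noise and $\beta^2\ge2n^2$. Those of [5], [6] need white noise and $\beta^2$ of order $n$. RVT succeeds for every $\Sigma$ above $2\sqrt n(\sqrt{\log p}+\sqrt{\log k})$, and the constant $2$ cannot be lowered.

## V. Choice of hyper-parameters

The level $\alpha$ bounds the error probability of RVT with swap search at every SNR covered by Theorem 2. It enters the hypotheses only through $\log(p_b/\alpha)$. The choice $\alpha=1/\log p_b$ meets the requirements on $\alpha$ in (3).

No bound on $k$ has to be supplied. The search can be capped at the largest $t<p_b$ for which $\Lambda_t$ is defined, and the load condition makes this cap at least $k$.

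## VI. Conclusions

Residual ratios based on determinants permit support recovery with unknown sparsity and an arbitrary unknown noise covariance. Under (3), the only first order effect of this ignorance is to replace the block dimension $bL$ by $bLn/(n-L)$, and no method can do better. The exact constant for designs with nonvanishing $\delta$, and the threshold at larger loads, remain open.

## Appendix A: Distributions and projection matrices

We use four standard results. In G1 and G2, $x\ge1$.

**G1** (Hanson–Wright and the Gaussian tail bound [20]). Let $z\sim\mathcal N(\mu,I)$ and let $H$ be symmetric. Outside probability $4e^{-x}$,
$$|z^THz-\mathbb Ez^THz|\lesssim(\|H\|_F+\|H\mu\|)\sqrt x+\|H\|x.$$

**G2** ([20, Sec. 7.3]). Let $G$ be an $h\times q$ standard Gaussian matrix. Outside probability $2e^{-x}$, the square roots of all $h$ eigenvalues of $GG^T$ are within $\sqrt h+\sqrt{2x}$ of $\sqrt q$.

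**G3** ([13, Thm. 3.2.11]). If $E\sim\mathcal W_q(\nu)$ with $\nu\ge q$, and $U$ has $r$ orthonormal columns, then $(U^TE^{-1}U)^{-1}\sim\mathcal W_r(\nu-q+r)$.

**G4** (Gärtner–Ellis [21, Sec. 2.3]). Suppose $\ell\to\infty$ and $\ell^{-1}\log\mathbb Ee^{\theta\xi}\to\phi(\theta)$ on $(-\infty,\theta_0]$, where $\theta_0>0$ and $\phi$ is finite, smooth and strictly convex. For $y>\phi'(-\infty)$,
$$-\ell^{-1}\log\mathbb P(\xi\le y\ell)\to\sup_{\theta\le0}\,[\theta y-\phi(\theta)].$$
Consequently, if $y\le\phi'(0)$ and $(\log k)/\ell$ tends to this supremum, the minimum of $k$ independent copies of $\xi$ is at most $y\ell+o_P(\ell)$.

Fix $T\neq S$ with $|F|\le k$. Let $\mathcal V$ be the range of $P_{T\cup S}-P_{T\cap S}$, which has dimension $h=ub$. Put
$$H_{\mathcal I}(A)=\sum_{j\in\mathcal I}(P_{A\cup j}-P_{A\setminus j}).$$

**Lemma 2.**

a) *$(1-\delta)B_D^TB_D\preceq\Omega\preceq M^T(I-P_{T\cap S})M\preceq\kappa\Omega$.*

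b) *For $A\in\{T,S\}$ and $\mathcal I\in\{D,F\}$, the matrix $H_{\mathcal I}(A)$ has range in $\mathcal V$ and norm at most $\kappa$. Also $\|H_{\mathcal I}(T)-H_{\mathcal I}(S)\|\lesssim\delta$.*

c) *$H_D(T)\succeq(P_{T\cup S}-P_T)/\kappa$ and $M^TH_F(T)M\preceq(\sqrt\kappa-1)^2\Omega$.*

*Proof.* Gram matrices of at most $2k$ blocks, and their Schur complements, have spectra in $[1-\delta,1+\delta]$. This gives a).

If $\mathcal I\cap A=\emptyset$, let $\tilde X=(I-P_A)X_{\mathcal I}$. If $\mathcal I\subseteq A$, let $\tilde X$ consist of the blocks $\mathcal I$ of $X_A(X_A^TX_A)^{-1}$. In both cases $\tilde X_j$ spans the range of $P_{A\cup j}-P_{A\setminus j}$, so
$$H_{\mathcal I}(A)=\tilde X\operatorname{diag}(\tilde X_j^T\tilde X_j)^{-1}\tilde X^T.$$
The condition number of $\tilde X^T\tilde X$ is at most $\kappa$. The nonzero eigenvalues of $H_{\mathcal I}(A)$ therefore lie in $[1/\kappa,\kappa]$. Moreover $\|\tilde X-X_{\mathcal I}\|\lesssim\delta$, so $\|H_{\mathcal I}(A)-X_{\mathcal I}X_{\mathcal I}^T\|\lesssim\delta$. This proves b) and the first part of c).

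For $v\in\mathbb R^L$, write $(I-P_T)Mv=X_{T\cup S}z$, and let $G$ be the Gram matrix of $X_{T\cup S}$. Then $(Gz)_F=0$, and $-z_F$ contains the least squares coefficients of $Mv$ on the false blocks. Hence $v^TM^TH_F(T)Mv\le(1+\delta)\|z_F\|^2$. Diagonalizing $G$ gives
$$\|z_F\|^2\le\Big\|z-\frac{Gz}{\sqrt{1-\delta^2}}\Big\|^2\le\Big(\frac1{\sqrt{1-\delta}}-\frac1{\sqrt{1+\delta}}\Big)^2z^TGz .$$
Since $z^TGz=v^T\Omega v$, c) follows. ∎

## Appendix B: Proof of Theorem 1

Fix $T$ and put $x=C_0u\ell$. For this $T$ we apply G1 and G2 a bounded number of times. Choose the absolute constant $C_0$ so that their total failure probability is at most $(\alpha/(4p_b))^{2u}$. At most $p_b^u$ sets have a given $u$, so the union bound costs at most $\alpha/4$.

Statement 1 for the single set $T=S\cup j$, where $a=0$, will give $\lambda_0\le C\tau$.

### Case 1: Model W

For fixed symmetric $H$ with range in $\mathcal V$, G1 and Lemma 2a give
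$$|\operatorname{tr}(Y^THY)-L\operatorname{tr}H-\operatorname{tr}(M^THM)|\lesssim\|H\|(u\tau+\sqrt{u\tau a}).\tag{5}$$
For $H=H_{\mathcal I}(A)$ we have $\sum_{j\in\mathcal I}g_j(A)=\operatorname{tr}(Y^THY)-L\operatorname{tr}H$. Statements 1 and 2 follow from Lemma 2, by applying (5) to $H_{\mathcal I}(T)$ and to $H_{\mathcal I}(T)-H_{\mathcal I}(S)$.

Put $N_t=N-td$. Outside a further probability $\alpha/4$, $|V(S)-N_k|\lesssim\sqrt{N\ell}$. Taking $H=P_S-P_T$ in (5) then gives
$$|V(T)-N_{|T|}|\lesssim\sqrt{N\ell}+a+u\tau.\tag{6}$$
The variable $1-\Lambda_t$ is a $\chi^2_d$ variable divided by a $\chi^2_{N_t}$ variable. Bounding each at level $\alpha/(4p_b)$ gives, for $t\le k$,
$$1-\Gamma(t)\le\frac{d+\lambda_0}{N_t-C\sqrt{N\ell}}.$$
Also $1-RR(T,j)=(d+g_j(T))/V(T)$. By (6), $RR(T,j)\le\Gamma(|T|)$ whenever
$$g_j(T)\ge\lambda_0+C(d+\ell)(\sqrt{N\ell}+a+u\tau)/N.$$
Since $(d+\ell)/N=\eta/k$, statement 3 follows.

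### Case 2: Model C

Here $g_j(T)$ is a fixed decreasing function of $RR(T,j)$. The law $\Lambda_t$ decreases stochastically in $t$, so $\Gamma(k)\le\Gamma(t)$ for $t\le k$. This proves statement 3.

From $d\le\tau^2/\ell$ and $L/m\le d/n$ we obtain, in turn,
$$k(b+\ell)d/n\le\eta\tau,\qquad \ell n/m\le2\tau,\qquad k(b+\ell)\le2\eta m .$$
With $\zeta=(h+x)/m$, these imply
$$\zeta\lesssim\eta,\qquad\zeta hL\lesssim\eta u\tau,\qquad xn/m\lesssim u\tau,\qquad hLxn/m\lesssim(u\tau)^2.\tag{7}$$

**Step 1: Reduction to an $h\times h$ matrix.** Put $n'=n-b|T\cap S|$ and $m'=n'-L$. Then $n'/n$ and $m'/m$ are $1-O(\eta)$.

In an orthonormal basis of $\mathcal V$, let $Z=\bar M+G$ be the coordinates of the projection of $Y=M+W$ onto $\mathcal V$. The matrix $E=R_{T\cup S}^TR_{T\cup S}\sim\mathcal W_L(n'-h)$ is independent of $Z$. Define
$$\Theta=\frac{m'}{n'}\big(I+ZE^{-1}Z^T\big).$$

For $T\cap S\subseteq A\subseteq T\cup S$, split $\mathcal V=\mathcal V_1\oplus\mathcal V_2$ orthogonally, where $\mathcal V_1$ is the range of $P_{T\cup S}-P_A$. Then $R_A^TR_A=E+Z_1^TZ_1$, so
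$$V(A)=\det E\cdot\det(n'\Theta_{11}/m').\tag{8}$$
For $j\in D\cup F$, let $U_j$ be an orthonormal basis of the range of $P_{A\cup j}-P_{A\setminus j}$. It lies in $\mathcal V_1$ if $j\notin A$, and in $\mathcal V_2$ if $j\in A$. Write $\Theta_{22\cdot1}=\Theta_{22}-\Theta_{21}\Theta_{11}^{-1}\Theta_{12}$. The Schur determinant formula gives
$$g_j(A)=\epsilon_0+\begin{cases}-n\log\det(U_j^T\Theta_{11}^{-1}U_j),&j\notin A,\\ \phantom{-}n\log\det(U_j^T\Theta_{22\cdot1}U_j),&j\in A,\end{cases}\tag{9}$$
where
$$0\le\epsilon_0=nb\log\Big(1+\frac{L(n-n')}{m'n}\Big)\lesssim\frac{kbd}{n}\le\eta\tau .$$

Put $\Upsilon=(ZZ^T)^{1/2}$. Jointly with $Z$,
$$n'\Theta\overset{\text{law}}=m'I+\Upsilon(I+\Xi)^{-1}\Upsilon,\qquad m'(I+\Xi)\sim\mathcal W_h(m')\text{ independent of }Z.\tag{10}$$
To see this, condition on $Z$, which has rank $r=\min(h,L)$. Compress $E^{-1}$ to the right singular space of $Z$, and $[m'(I+\Xi)]^{-1}$ to its left singular space. By G3, both compressions are inverses of $\mathcal W_r(m'-h+r)$ matrices.

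**Step 2: Relative concentration.** Choose the basis adapted to the splitting for $A=T$. Let $J$ be the lower triangular Cholesky factor of $\Theta_0=I+\bar M\bar M^T/n'$, and write $\Theta=J(I+\Delta)J^T$. We claim that
$$\|\Delta\|\lesssim\sqrt\eta,\qquad n\|\Delta\|_F^2\lesssim\eta(a+u\tau),\tag{11}$$
and that, for each fixed symmetric $H$,
$$n|\operatorname{tr}(H\Delta)|\lesssim\|H\|(u\tau+\sqrt{u\tau a}+\eta a).\tag{12}$$

With $K=J^{-1}\Upsilon$, (10) gives $n'\Delta=\Delta_1+\Delta_2+\Delta_3$, where
$$\Delta_1=J^{-1}(GG^T-LI)J^{-T},\qquad \Delta_2=J^{-1}(\bar MG^T+G\bar M^T)J^{-T},$$
$$\Delta_3=K\big((I+\Xi)^{-1}-I\big)K^T .$$
We have $\|J^{-1}\|\le1$ and $\|J^{-1}\bar M\|^2\le n$. Lemma 2a gives $\|J^{-1}\bar M\|_F^2\le\kappa a$. By G1 and G2:

- the square roots of the eigenvalues of $GG^T$ are $\sqrt L+O(\sqrt{h+x})$;
- $\|G\|_F^2\lesssim hL+x$ and $\|\Xi\|\lesssim\sqrt\zeta$;
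- the restriction of $G$ to the row space of $\bar M$ has norm $O(\sqrt{h+x})$.

The matrices $K$ and $J^{-1}Z$ have the same nonzero singular values. Hence $\|K\|^2\lesssim n$ and $\|K\|_F^2\lesssim a+hL+x$. It follows that each $\Delta_i$ has norm $O(n\sqrt\zeta)$.

Using $(z^2-L)^2\le2(z-\sqrt L)^2(z^2+L)$ for the first term, we also get
$$\|\Delta_1\|_F^2\lesssim(h+x)(hL+x),\quad\|\Delta_2\|_F^2\lesssim(h+x)a,\quad\|\Delta_3\|_F^2\lesssim n\zeta(a+hL+x).$$
Together with (7), this proves (11).

For (12), let $\|H\|=1$. G1 gives
$$|\operatorname{tr}H(\Delta_1+\Delta_2)|\lesssim\sqrt{hLx}+x+\sqrt{ax}.$$
In $\Delta_3$, write $(I+\Xi)^{-1}-I=-\Xi+\Xi^2(I+\Xi)^{-1}$. The second part contributes $O(\zeta\|K\|_F^2)$. Conditionally on $Z$, G1 bounds the first part by
$$C\|K^THK\|_F\sqrt{x/m}\lesssim\sqrt{(a+hL+x)\,xn/m}.$$
Now (7) gives (12).

**Step 3: Statement 1.** Take $A=T$ and put $a'=n\operatorname{tr}[\Omega(n'I+\Omega)^{-1}]=(1+O(\eta))a$. Since $J$ is lower triangular and $\|\Delta\|\le1/2$,
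$$\Theta_{11}^{-1}\preceq J_{11}^{-T}(I-\Delta_{11}+2\Delta_{11}^2)J_{11}^{-1},\qquad \Theta_{22\cdot1}\preceq J_{22}(I+\Delta_{22})J_{22}^T .$$
Here $\bar M_1^T\bar M_1=\Omega$, so $n\operatorname{tr}(I-J_{11}^{-T}J_{11}^{-1})=a'$. Also
$$J_{22}J_{22}^T=I+\bar M_2(n'I+\Omega)^{-1}\bar M_2^T\preceq\kappa I$$
by Lemma 2a.

Insert $\log\det Q\le\operatorname{tr}(Q-I)$ in (9) and sum over $j$. By (11), (12) and Lemma 2b,
$$\sum_{j\in D}g_j(T)\ge n\operatorname{tr}\big[H_D(T)(I-J_{11}^{-T}J_{11}^{-1})\big]-e(T),$$
$$\sum_{j\in F}g_j(T)\le n\operatorname{tr}\big[M^TH_F(T)M(n'I+\Omega)^{-1}\big]+e(T).$$
By Lemma 2c, the first main term is at least $a'/\kappa$ and the second is at most $(\sqrt\kappa-1)^2a'$. Enlarging the constant in $e(T)$ proves statement 1.

**Step 4: Statement 2.** Now $a\le2\sqrt\eta\,n$, so $\operatorname{tr}\Omega\le2a$ and $\operatorname{tr}(\Theta_0-I)\lesssim a/n$. By (11), the matrix $\Psi=\Theta-I=(\Theta_0-I)+J\Delta J^T$ satisfies
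$$\|\Psi\|\lesssim\sqrt\eta,\qquad n\|\Psi\|_F^2\lesssim\sqrt\eta(a+u\tau).$$
For either splitting, $A=T$ or $A=S$,
$$\Theta_{11}^{-1}-I=-\Psi_{11}+\Psi_{11}^2\Theta_{11}^{-1},\qquad \Theta_{22\cdot1}-I=\Psi_{22}-\Psi_{21}\Theta_{11}^{-1}\Psi_{12}.$$
The quadratic terms have nuclear norm $O(\|\Psi\|_F^2)$. For symmetric $Q$ with $\|Q\|\le1/2$,
$$\sum_{j\in\mathcal I}\big|\log\det(I+U_j^TQU_j)-\operatorname{tr}(U_j^TQU_j)\big|\le\operatorname{tr}(H_{\mathcal I}(A)Q^2)\le\kappa\|Q\|_F^2 .$$
Thus (9) becomes
$$\sum_{j\in\mathcal I}g_j(A)=n\operatorname{tr}(H_{\mathcal I}(A)\Psi)+O\big(\sqrt\eta(a+u\tau)\big).\tag{13}$$
Subtract the two versions of (13). The difference $H=H_{\mathcal I}(T)-H_{\mathcal I}(S)$ has norm $O(\delta)$, and $\|J\|\lesssim1$. Applying (12) to $J^THJ$ gives $n|\operatorname{tr}(H\Psi)|\lesssim\delta(a+u\tau)$. This proves statement 2. ∎

## Appendix C: Proof of Theorem 2

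By the definition of $\Gamma(k)$ and a union bound, the fixed set $S$ passes the test with probability at least $1-\alpha/2$. We work on this event and that of Theorem 1.

Let $T\ne S$ with $|T|\le k$. Then $|D|\ge1$ and $|F|\le|D|$. Put $\rho=a(T)/|D|$.

**Lemma 3.** *There is a constant $r_0$ such that, if $\rho\ge r_0\tau$, then $T$ fails the test. If also $|T|=k$ and $\delta\le0.4$, then Step 2 of TABLE II finds a swap.*

*Proof.* For large $r_0$ and small $c$, we have $e(T)\le|D|\rho/(50\kappa)$. By statement 1 of Theorem 1, some $j\in D$ has $g_j(T)\ge0.98\rho/\kappa$. Since $\lambda_0\le C\tau$ and $a/k\le\rho$, statement 3 shows that $T$ fails the test.

If $|T|=k$, then $|F|=|D|$. The set $T'=T\cup j$ has false set $F$, with $a(T')\le a(T)$ and $e(T')\le e(T)$. So some $i\in F$ satisfies
$$g_i(T')\le\big[(\sqrt\kappa-1)^2+0.02\big]\rho .$$
For $\kappa\le7/3$, it follows that $g_j(T)-g_i(T')\ge0.1\rho$. By the definition of the gains, and by (6) in Model W,
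$$N\log\frac{V(T)}{V(T'\setminus i)}\gtrsim\frac{N\,[g_j(T)-g_i(T')]}{N+a(T)}\tag{14}$$
whenever the bracket is positive. The right side is $\gtrsim\min(\rho,N/k)$. Hence the left side exceeds $1$ for large $r_0$ and small $c$. ∎

Lemma 2a gives $\operatorname{tr}\Omega\ge(1-\delta)|D|\beta^2$. In Model C, $a\ge\frac12\min(n,\operatorname{tr}\Omega)$ and $n\ge k\tau/\eta$. In both models, therefore,
$$\rho\ge\tfrac12\min\big((1-\delta)\beta^2,\ \tau/\eta\big)\ge r_0\tau .$$
Lemma 3 proves statement 1. It also shows that swap search reaches size $k$ and can end there only at $S$.

It remains to count swaps. The volume never increases during the run, and each swap lowers $\log V$ by at least $1/N$. For every visited set, $V(T)\ge V(T\cup S)$.

In Model W, (6) gives $V(T\cup S)\ge N/2$ and $V(\emptyset)\lesssim N+\|M\|_F^2$. In Model C, apply (8) and (11) with $T\setminus S$ in place of $T$. This gives
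$$\frac{V(\emptyset)}{V(T\cup S)}=\det(n\Theta/m)\le(2n+2\|M\|_F^2)^{n}.$$
The stated bound follows in both models. ∎

## Appendix D: Proof of Theorem 3

Under (3), $\ell\sim\log p_b$, and (2) gives
$$\lambda\asymp\beta_*^2\asymp\tau,\qquad d+\lambda\asymp\tau^2/\ell,\qquad s_*\lesssim\ell/\tau .$$
Choose $r\to\infty$ with $r(\delta+\sqrt\eta)\to0$. Let $\psi(\theta)=-\theta-\frac12\log(1-2\theta)$.

**Step 1: The law of $g_j(S)$.** Let $T=S\triangle\{j\}$ and $\omega=\operatorname{tr}\Omega$. Then $\omega=0$ for $j\notin S$, and $\omega\ge(1-\delta)\beta^2$ for $j\in S$. If $a(T)\ge r\tau$, Theorem 1 gives $g_j(S)/\tau\to\infty$. Assume therefore that $a(T)<r\tau$.

In Model W, $g_j(S)$ has the law of $\xi=\chi^2_d(\omega)-d$.

In Model C, (13) gives $g_j(S)=n\operatorname{tr}\Psi+o(\tau)$. By (10),
$$n'\operatorname{tr}\Psi=\xi-\operatorname{tr}[(ZZ^T-LI)\Xi]+O(\|Z\|_F^2\|\Xi\|^2),\qquad \xi=\|Z\|_F^2-bL-L\operatorname{tr}\Xi .$$
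The bounds in Step 2 of Appendix B give
$$\|Z\|_F^2\lesssim a+bL+x,\qquad \|ZZ^T-LI\|_F\lesssim a+\sqrt{(b+x)(a+bL+x)}.$$
By G1, applied conditionally on $Z$, and by (7), both error terms are $O(\sqrt\eta(a+\tau))=o(\tau)$. So $g_j(S)=(1+o(1))\xi+o(\tau)$ outside probability $O((\alpha/p_b)^2)$.

In both models, for $|\theta|\lesssim\ell/\tau$ with $\theta$ bounded above by a constant less than $1/2$,
$$\log\mathbb Ee^{\theta\xi}=d\psi(\theta)+\frac{\theta\omega}{1-2\theta}+o(\ell).\tag{15}$$
In Model W this is exact without the error term. In Model C the exact expression has $bL\psi(\theta)+bm'\psi(-\theta L/m')$ in place of $d\psi(\theta)$. Since $|\theta|L/m\lesssim\tau/n\to0$, the second summand is
$$(1+o(1))\theta^2bL^2/m=(1+o(1))\theta^2(d-bL).$$
Finally, $d\theta^2=O(\ell)$ and $(d-bL)|\psi(\theta)-\theta^2|=O(d|\theta|^3L/n)=o(\ell)$. This proves (15).

**Step 2: Separation at $S$.** Fix a small $\epsilon_1>0$.

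For $j\notin S$, let $\theta_0=\lambda/(2(d+\lambda))\asymp\ell/\tau$, so that $\theta_0\lambda-d\psi(\theta_0)=\log p_b$. The Chernoff bound at $(1-\epsilon_1^2)\theta_0$, together with the convexity of $\psi$, gives eventually
$$\mathbb P(\xi\ge\lambda+\epsilon_1\tau)\le p_b^{-1}e^{-c\epsilon_1\ell}.$$
As $\epsilon_1$ is arbitrary, $\lambda_0\le\lambda+o(\tau)$.

For $j\in S$, take $y=\lambda+\epsilon_1\tau$ and $s=s_*+\epsilon_1\ell/\tau$. If $\epsilon_1$ is small compared with $\epsilon$, then eventually $f(y,s)\le(1+C\epsilon_1)\beta_*^2\le\omega$. The Chernoff bound at $\theta=-s/2$ gives
$$\mathbb P(\xi\le y)\le e^{-I_1(y,s)+o(\ell)}\le k^{-1}e^{-c\epsilon_1^2\ell},$$
where we used $\partial_sI_1\ge(y+d/2)s$.

Union bounds now give, with probability tending to one,
$$\max_{j\notin S}g_j(S)\le\lambda_0\le\lambda+o(\tau),\qquad\min_{j\in S}g_j(S)\ge\lambda+\epsilon_1\tau/2.\tag{16}$$

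**Step 3: All other sets.** Let $T\ne S$ with $|T|\le k$. If $\rho\ge r\tau$, Lemma 3 applies.

Otherwise $a(T)\le r\tau|D|$. Statement 2 of Theorem 1 and (16) give a block $j\in D$ with $g_j(T)\ge\lambda+\epsilon_1\tau/3$. By statement 3, $T$ fails the test.

If $|T|=k$, statement 2 also applies to $T'=T\cup j$, because $a(T')\le r\tau|F|$. It gives $i\in F$ with $g_i(T')\le\lambda+o(\tau)$. Since $a(T)\le rk\tau=o(N)$ and $\tau\to\infty$, (14) shows that this swap is accepted.

The proof now ends as in Appendix C. ∎

## Appendix E: Proof of Theorem 4

Put $U_j=X_j(X_j^TX_j)^{-1/2}$. Draw $S$ uniformly among sets of size $k$. Draw independent, identically distributed matrices $\Phi_j\in\mathbb R^{b\times L}$ and standard Gaussian noise $\tilde W$. Set
$$\tilde Y=\sum_{j\in S}U_j\Phi_j+\tilde W .$$
Our priors satisfy $\min_{j\in S}\|\Phi_j\|_F^2\ge(1-\epsilon/2-o(1))\beta_*^2$ with probability tending to one. Since $\delta\to0$, they concentrate on the class in statement 1. It suffices to bound the Bayes probability of success.

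**Step 1: Hiding the covariance.** Let $A$ be unit upper triangular. Then $Y=\tilde YA$ follows the model with $\Sigma=A^TA$, and has the same $S$ and $\beta$ as $\tilde Y$.

Let $Q_i$ project onto the orthogonal complement of the first $i-1$ columns of $\tilde Y$. Let $O$ have columns $Q_i\tilde Y_i$. Then $\tilde Y=OR$ with $R$ unit upper triangular.

Draw the entries $A[i,j]$, $i<j$, independently and uniformly from $[-q^{j-i},q^{j-i}]$. For fixed $R$, the map $A\mapsto RA$ preserves volume and moves entry $(i,j)$ by at most a constant times $q^{j-i-1}$. Hence the total variation distance between $RA$ and $A$ tends to zero as $q\to\infty$.

By dominated convergence, the success probability from $Y=ORA$ is arbitrarily close to that from $OA$. Since $A$ is independent of $(O,S)$, we may assume, when $\Sigma$ is unrestricted, that the estimator sees only $O$.

If $L>n$, use the same reduction with any $B$ whose nonzero blocks are supported on the last column and have norm $\beta_0$. The first $n$ columns of $O$ depend only on the noise, and the others vanish. So $O$ is independent of $S$. This proves statement 2.

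**Step 2: A change of measure.** For $j\in S$, condition on $S$ and on $(\Phi_l)_{l\ne j}$. Let $\mathcal L_j$ be the likelihood ratio of the observation when $\Phi_j$ follows its prior, against $\Phi_j=0$. Writing $\mathbb P_A$ for the law under support $A$,
$$\mathbb P_S(\tilde S=S,\ \mathcal L_j\le t)\le t\,\mathbb P_{S\setminus j}(\tilde S=S).$$
Sum over $S$ and $j\in S$. For each set $A$ of size $k-1$, the events $\{\tilde S=A\cup j\}$ are disjoint. Therefore
$$\mathbb P(\tilde S=S)\le\mathbb P\Big(\min_{j\in S}\mathcal L_j>t\Big)+\frac{tk}{p_b-k+1}.$$
It remains to show that, for some fixed $\epsilon'>0$ and with probability tending to one,
$$\min_{j\in S}\log\mathcal L_j\le\log(p_b/k)-\epsilon'\ell.\tag{17}$$
Passing to subsequences, we assume that $(\log k)/\ell$ converges and that $d/\ell$ converges in $[0,\infty]$.

**Step 3: The case where $d/\ell$ has a finite limit.** Here $bL=d+o(\ell)$. We take $\Sigma=I$ and let the estimator see $\tilde Y$.

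Put $y_1=\lambda-\epsilon_1\ell$, solve $I_1(y_1,s_1)=\log k$, and set $\omega=f(y_1,s_1)$. After division by $\ell$, these formulas converge to continuous limits. Hence $\omega\ge(1-\epsilon/2)\beta_*^2$ for a small fixed $\epsilon_1$.

Draw $\Phi_j$ uniformly from the sphere $\|\Phi_j\|_F^2=\omega$. Then
$$\mathcal L_j=\mathcal L\big(\|\Phi_j+U_j^T\tilde W\|_F^2\big),$$
where $\mathcal L$ is the density ratio of $\chi^2_{bL}(\omega)$ to $\chi^2_{bL}$. This ratio is increasing.

Write $U_S^T\tilde W=(U_S^TU_S)^{1/2}G$ with $G$ standard Gaussian. Since $\delta\to0$, G1 gives $\max_j\|U_j^T\tilde W-G_j\|_F=o_P(\sqrt\ell)$. The variables $\|\Phi_j+G_j\|_F^2$ are independent $\chi^2_{bL}(\omega)$ variables. By G4, their lower tail at $d+y$ is $e^{-I(y)+o(\ell)}$, where
$$I(y)=\sup_{\theta\le0}\Big[\theta y-d\psi(\theta)-\frac{\theta\omega}{1-2\theta}\Big].$$
At $y_1$ the supremum is attained at $\theta=-s_1/2$ and equals $\log k$. Hence
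$$\min_{j\in S}\|\Phi_j+U_j^T\tilde W\|_F^2\le d+y_1+o_P(\ell).$$

Fix $\epsilon_2>0$ and put $y_2=y_1+2\epsilon_2\ell$. By Stirling's formula for the density, $\chi^2_{bL}$ gives the interval $[d+y_1+\epsilon_2\ell,\ d+y_2]$ probability at least $e^{-I_0(y_2)-o(\ell)}$. The noncentral law gives it probability at most $e^{-I(y_2)+o(\ell)}$. Since $\mathcal L$ increases,
$$\min_{j\in S}\log\mathcal L_j\le I_0(y_2)-I(y_2)+o_P(\ell).$$
Finally, $I_0(y_1)-I(y_1)\le\log(p_b/k)-2\epsilon'\ell$ for some $\epsilon'>0$. Taking $\epsilon_2$ small proves (17).

**Step 4: The case $d/\ell\to\infty$.** In Model C, the estimator sees $O$, and we put $w_i=n/(n-i+1)$. In Model W, it sees $\tilde Y$, and we put $w_i=1$ and $Q_i=I$. In both cases $b\sum_{i\le L}w_i^2\sim d$. Set
$$\omega=(1-\epsilon/2)\beta_*^2,\qquad\theta=\omega/d,\qquad v=\omega^2/(4d)\asymp\ell .$$
Then $\theta\asymp\ell/\tau\to0$. In Model C, also $\theta L/m\lesssim\tau/n\to0$. Hence $\max_i\theta w_i\to0$.

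Draw the columns of $\Phi_j$ independently, with $\Phi_{ji}\sim\mathcal N(0,\sigma_i^2I_b)$ and $\sigma_i^2=\theta w_i^2$. Since $\max_i\sigma_i^2=o(1/\theta)=o(\omega/\ell)$, G1 gives $\|\Phi_j\|_F^2=(1+o_P(1))\omega$ uniformly in $j\in S$.

We first show that
$$\max_{i\le L}\|w_iU_S^TQ_iU_S-I\|=o_P(1).\tag{18}$$
In Model W this follows from $\delta\to0$.

In Model C, form the matrix $\Theta$ of Appendix B from the first $i-1$ columns, with $T=\emptyset$. By the Woodbury identity, $w_iQ_i$ compressed to the span of $X_S$ equals $\Theta^{-1}$. Condition on $\Phi$, whose total energy is $O(k\tau)=o(n)$. For any small fixed $\epsilon_1$, (10) and G2 give $\|\Theta-I\|\lesssim\sqrt{\epsilon_1}$ outside probability $4e^{-\epsilon_1(n-i+1)}$. These probabilities sum to $o(1)$, because $m\to\infty$. This proves (18).

Put $K_{ji}=U_j^TQ_iU_j$ and $z_{ji}=K_{ji}\Phi_{ji}+U_j^TQ_i\tilde W_i$. The matrix $Q_i$ is determined by the earlier observed columns, and $(\Phi_{ji},\tilde W_i)$ is independent of them. Gaussian integration, one column at a time, gives
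$$2\log\mathcal L_j=\sum_{i=1}^L\Big[z_{ji}^T(\sigma_i^{-2}I+K_{ji})^{-1}z_{ji}-\log\det(I+\sigma_i^2K_{ji})\Big].\tag{19}$$

Use the filtration generated by $S$ and the successive columns of $\Phi$ and $\tilde W$. Let $\mathcal G_i$ be the predictable event that the $i$th norm in (18) is at most $\epsilon_n$. Here $\epsilon_n\to0$ slowly enough that $\mathbb P(\bigcap_i\mathcal G_i)\to1$.

The vector $z_i=(z_{ji})_{j\in S}$ is conditionally centred Gaussian, with covariance
$$\Sigma_i=U_S^TQ_iU_S+\operatorname{diag}(\sigma_i^2K_{ji}^2).$$
We may therefore write $z_i=\Sigma_i^{1/2}\gamma_i$, with $\gamma_i$ standard Gaussian and independent of the past. On $\mathcal G_i$ we have $\Sigma_i=w_i^{-1}(I+o(1))$, which has two consequences.

- The $i$th term of (19) has conditional mean
$$\operatorname{tr}(\sigma_i^2K_{ji})-\log\det(I+\sigma_i^2K_{ji})\le(\tfrac12+o(1))\,b\theta^2w_i^2.$$
- Its quadratic part is $\theta w_i\|\gamma_{ji}\|^2$, plus a quadratic form in $\gamma_i$ of rank at most $2b$ and norm $o(\theta w_i)$.

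Centre these remainder forms, multiply them by $\mathbf 1_{\mathcal G_i}$, and sum over $i$. The result is a martingale. Its log moment generating function at any fixed argument is $o(\theta^2d)=o(\ell)$. By Chernoff and union bounds, it is $o_P(\ell)$ uniformly in $j$. Hence
$$\log\mathcal L_j\le v+\xi_j+o_P(\ell),\qquad\xi_j=\frac\theta2\sum_{i=1}^Lw_i(\|\gamma_{ji}\|^2-b).$$

The $\xi_j$ are independent and identically distributed, with $\log\mathbb Ee^{t\xi_j}=(1+o(1))t^2v$ for fixed $t$. By G4, $\min_j\xi_j\le-2\sqrt{v\log k}+o_P(\ell)$. By (4), $\sqrt v\sim(1-\epsilon/2)(\sqrt{\log p_b}+\sqrt{\log k})$. Therefore
$$\begin{aligned}\min_{j\in S}\log\mathcal L_j&\le(\sqrt v-\sqrt{\log k})^2-\log k+o_P(\ell)\\&\le(1-\epsilon/2)^2\log p_b-\log k+o_P(\ell).\end{aligned}$$
This proves (17) and completes the proof. ∎
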